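\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\Ch}{\widehat C_n}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\begin{document}

\title{Distribution-free predictive inference with many instrument levels:\\ phase transitions and minimax rates}
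\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When outcomes are missing not at random and an instrument is available, Lee, Dobriban and Tchetgen Tchetgen showed that an \emph{identification index} decides whether an oracle can produce bounded prediction sets. Their motivating instrument is interviewer identity, but the guarantees for their procedures become vacuous once the number $K$ of interviewers reaches $\sqrt n$. We determine what algorithms with exact finite-sample coverage can achieve when a randomly assigned instrument has many levels. The oracle threshold splits into a sequence $\Gamma^{(1)}\le\Gamma^{(2)}\le\cdots$, which starts at the response rate and converges to the identification index. The sharp threshold is $\Gamma^{(m)}$ when $n^{1+1/m}\ll K\ll n^{1+1/(m-1)}$. The oracle threshold is always reached when $K\le n^{1+o(1)}$. Under a completeness condition satisfied by logistic selection, it is reached when $K\ll n^{3/2}$, because three subjects per interviewer suffice. Neither exponent can be improved. We also find, up to constants, the margin by which an index must exceed the coverage level in a finite sample, jointly in $n$, $K$, the complexity of the instrument policy and the fraction of effective levels. One procedure attains this margin without knowing that fraction.
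\end{abstract}

\section{Introduction}

Suppose we observe $(X_i,Z_i,R_i,R_iY_i)$ for $i=1,\ldots,n$, where $R_i$ indicates whether the outcome $Y_i$ was recorded, and we want a prediction set for the outcome of a new subject with features $X_{n+1}$. Conformal prediction and its weighted version solve this problem when missingness is ignorable and its mechanism is known \citep{vovk,tibs}. When response depends on the outcome itself, one can turn to an instrumental variable (IV) $Z$, which affects response but carries no information about the outcome.

\citet{ldt} developed this approach. They introduced the identification index
\begin{equation}\label{eq:index}
\Gamma_P=\E\Big[\max_z\PP\{R=1\mid X,Y,Z=z\}\Big]
\end{equation}
and proved that an oracle who knows the distribution of the observed data can give bounded sets with coverage $1-\alpha$ if $\Gamma_P>1-\alpha$, and cannot if $\Gamma_P<1-\alpha$. To imitate the oracle, they learn a policy that selects a good instrument level for each $(x,y)$, and calibrate on the subjects who received the selected level.

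The standard example of such an instrument is the identity of a survey interviewer \citep{barn}. Surveys employ many interviewers, each of whom meets a small part of the sample. The same is true of judges and examiners. With $K$ levels, the coverage error bound of \citet{ldt} contains a term of order $K/\sqrt n$, and their exact procedure for known assignment probabilities subtracts a term of the same order. Their analysis of NHANES III retains five interviewers. Once $K$ is comparable to $n$, a typical interviewer's response rate cannot even be estimated consistently. Does the identification index still describe what can be learned?

We answer this question for randomly assigned instruments. The index remains the correct threshold well beyond the point where good levels can be recognized. The reason is that a prediction set needs only evidence that good levels \emph{exist}, and such evidence is found in the dependence among subjects who share a level. When there are still more levels, the value of the instrument is lost in discrete steps, which we locate exactly.

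\paragraph{Notation}
We write $[K]=\{1,\ldots,K\}$, $u_+=\max(u,0)$, and $a_n\ll b_n$ for $a_n/b_n\to0$. Lebesgue measure is $\Leb$. For measures, $q\le G$ means $q(A)\le G(A)$ for all measurable $A$, and $G_X$ is the marginal of $G$ on the feature space. We identify a prediction rule $x\mapsto C(x)$ with the set $C=\{(x,y):y\in C(x)\}$.

\subsection{Main contributions}

\paragraph{Sharp thresholds as the number of levels grows}
We define an identification index $\Gamma^{(m)}$ of each order $m$. It is the sharp threshold for informative inference when $n^{1+1/m}\ll K\ll n^{1+1/(m-1)}$, and also when each of many interviewers has exactly $m$ subjects (Section~\ref{sec:char}). The oracle threshold is reached whenever $K\le n^{1+o(1)}$, and the instrument gives no improvement when $K\gg n^2$.

\paragraph{Three subjects per level}
Under a completeness condition, $\Gamma^{(3)}$ already equals the oracle index. This holds for logistic selection with an arbitrary distribution of interviewer effects. We show that two subjects are not enough in this model, so that it has a phase transition at $K\asymp n^{3/2}$ (Theorem~\ref{thm:three}). Neither completeness nor the logistic form is needed for coverage.

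\paragraph{A minimax optimal procedure}
Suppose the favorable levels may differ across $D$ regions of the feature--outcome space, and compute the index using the level ranked $\tau K$ in each region. We show that bounded prediction sets can be guaranteed precisely when this index exceeds $1-\alpha$ by a margin of order $\min(1,\eps)$, where
\begin{equation}\label{eq:rate}
\eps=\left(\frac{\log(1/\tau)}{\log n}\right)^2\times
\begin{cases}\sqrt\rho,&\rho\le1,\\ \log^2(e\rho),&\rho>1,\end{cases}
\qquad\quad \rho=\frac{KD\log n}{n}.
\end{equation}
The upper and lower bounds agree up to constants for $K\ge n^a$ and $KD\le n^2$, for any fixed $a>0$ (Corollary~\ref{cor:minimax}). The procedure has exact coverage and does not use $\tau$.

\subsection{Related work}

The closest work is \citet{ldt}. The envelope underlying \eqref{eq:index} goes back to \citet{manski} and \citet{kitagawa}; see \citet{olivas} for a recent refinement under a sensitivity model. Our impossibility proofs use the idea of \citet{ldt} of moving unidentified probability mass to remote outcomes.

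Inference on such envelopes is usually based on simultaneous confidence bounds for the individual inequalities \citep{clr,cck}, or on a learned selection among them \citep{ji,ldt}. Level-by-level bounds give a margin of order $\sqrt\rho$ in our problem, and so require $KD\ll n/\log n$. By \eqref{eq:rate}, this is optimal when effective levels are polynomially rare, and is not optimal otherwise. Many-instrument asymptotics are classical for linear models \citep{bekker,aik}. \citet{lw} bound treatment effects by pooling a few observations with the same covariates, under unconfoundedness.

Our tools come from the study of mixtures. \citet{cdrv} found the minimax rate $\log^2(1/\tau)/\log^{3/2}K$ for estimating the smallest of $K$ Gaussian means when a fraction $\tau\le1/2$ of them attain it. For $D=1$ and $\rho\le1$, \eqref{eq:rate} is their rate at noise level $\sqrt{K/n}$, and our composition of a Chebyshev polynomial with a power adapts their composition with an exponential. The Gaussian model has no counterpart of the regime $\rho>1$ or of the sequence of thresholds. Optimizing over mixtures in a Kolmogorov band follows \citet{bvj}. Moment matching is a standard route to lower bounds \citep{cailow,wuyang}, and binomial mixing distributions are estimated under other losses by \citet{tkv}, \citet{vkvk} and \citet{lk}.

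The special role of three observations is familiar from latent variable models \citep{amr,hs}. However, three observations need not determine a mixture when competing mixtures are unrestricted, even if its components are linearly independent \citep{vs}. Distribution-free coverage requires unrestricted competitors. We show that three observations still determine the envelope, using squared polynomials as weights in the manner of \citet{lasserre}.

\section{Problem setting}

Let $W=(X,Y)$ take values in $\W=\mathcal X\times\R$, where $\mathcal X$ is a standard Borel space, and let $Z\in[K]$. The underlying data $(X_i,Z_i,R_i,Y_i)_{i\in[n+1]}$ are i.i.d.\ from $P$.

\begin{assumption}[Randomly assigned instrument]\label{asm:iv}
Under $P$, $Z\indep(X,Y)$.
\end{assumption}

Let $F$ be the distribution of $W$. Level $z$ is described by its \emph{respondent measure}
\[
q_z(A)=\PP\{R=1,\ W\in A\mid Z=z\}.
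\]
Then $q_z\le F$, and $r_z=\mathrm dq_z/\mathrm dF$ is the response probability at level $z$. Conversely, any $F$ and $q_1,\ldots,q_K\le F$ arise in this way. We place no restriction on the functions $r_z$ or on how they are related. In this notation, $\Gamma_P=\int\max_zr_z\,\mathrm dF$.

Write $n_z$ for the number of subjects $i\le n$ at level $z$, and $J_m$ for the number of levels with $n_z\ge m$. We fix a measurable score $s:\W\to\R$, such as $|y-\hat\mu(x)|$ with $\hat\mu$ fitted on separate data, and put $C_t=\{w:s(w)\le t\}$ for $t\in[-\infty,\infty]$.

\subsection{Distribution-free predictive inference with many levels}

Let $\mathcal P_K$ be the set of distributions that satisfy Assumption~\ref{asm:iv} and have $Z$ uniform on $[K]$.

\begin{definition}\label{def:valid}
A possibly randomized algorithm that maps the observed data to a set $\Ch$ is \emph{valid} at level $1-\alpha\in(0,1)$ if $\PP\{Y_{n+1}\in\Ch(X_{n+1})\}\ge1-\alpha$ for every $P\in\mathcal P_K$.
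\end{definition}

Our impossibility results use only this requirement. Our procedures satisfy a stronger one: they cover conditionally on $Z_1,\ldots,Z_n$, and hence for arbitrary unknown level frequencies.

We measure failure to be informative by
\[
p_\infty=\PP\{\Leb(\Ch(X_{n+1}))=\infty\}.
\]
Expected width is unsuitable outside the oracle setting. If all $r_z<1$, the data distribution with $R\equiv0$ is absolutely continuous with respect to the true one. Lemma~\ref{lem:envelope} with $G=0$ then shows that every valid algorithm has $p_\infty>0$.

\begin{remark}
Suppose only that $Z\indep Y\mid X$, with known probabilities $\kappa_{z,x}=\PP\{Z=z\mid X=x\}\ge b/K$. Retain subject $i$ with probability $b/(K\kappa_{Z_i,X_i})$. This leaves a sample of size $\Bin(n,b)$ from a member of $\mathcal P_K$ with the same $F$ and the same response probabilities, to which our procedures apply.
\end{remark}

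\section{Possibility of distribution-free inference with many levels}\label{sec:theory}

\subsection{Overview}

To have a fixed object as $K$ grows, we draw the levels from a \emph{population} $(F,\Pi)$, where $\Pi$ is the distribution of a random measure $q\le F$. First $q_1,\ldots,q_K$ are drawn independently from $\Pi$, and then the data are drawn from the resulting $P\in\mathcal P_K$. Probabilities concerning width in this section include both stages. Coverage is still required for every fixed $P$.

The number of levels with at least $m$ subjects is of order $n^m/K^{m-1}$ when $K\ge n$. Such levels reveal the first $m$ moments of $q$. We therefore ask how much of $F$ those moments force to be present.

\subsection{Identification index of order $m$}

\begin{definition}\label{def:order}
For $m\in\{1,2,\ldots,\infty\}$, let $\G_m$ be the set of measures $G$ on $\W$ with $G_X\le F_X$ for which there is a random measure $q'$ satisfying
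\[
0\le q'\le G\ \text{ almost surely},\qquad \E[(q')^{\otimes k}]=\E[q^{\otimes k}]\ \text{ for all finite }k\le m.
\]
For measurable $C\subseteq\W$, let $\Gamma^{(m)}(C)=\inf_{G\in\G_m}G(C)$. The \emph{identification index of order $m$} is $\Gamma^{(m)}=\Gamma^{(m)}(\W)$.
\end{definition}

These indices interpolate between ignoring the instrument and knowing every level. Let $r(q,w)$ be a jointly measurable version of $\mathrm dq/\mathrm dF$, and let $r_{[\tau]}(w)$ be the largest $u$ with $\Pi\{q:r(q,w)\ge u\}\ge\tau$.

\begin{proposition}\label{prop:basic}
For every population, the following hold.
\begin{enumerate}
\item[(i)] $\PP\{R=1\}=\Gamma^{(1)}\le\Gamma^{(2)}\le\cdots$, and $\Gamma^{(m)}\to\Gamma^{(\infty)}$ as $m\to\infty$.
\item[(ii)] The index $\Gamma_P$ of the first $K$ levels increases to $\Gamma^{(\infty)}$ almost surely as $K\to\infty$.
\item[(iii)] For every $m\le\infty$, $\Gamma^{(m)}(C_t)$ increases to $\Gamma^{(m)}$ as $t\to\infty$.
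\item[(iv)] For finite $m$ and $\tau\in(0,1)$, $\ \Gamma^{(m)}\ge\exp\{-\log^2(6/\tau)/(4m^2)\}\int r_{[\tau]}\,\mathrm dF$.
\end{enumerate}
\end{proposition}

\subsection{An impossibility result}

\begin{theorem}\label{thm:impos}
Let $\delta_m=n^{m+1}/K^m$ for finite $m$, and $\delta_\infty=0$. For every population, every $n,K,m$ and every valid algorithm,
\[
p_\infty\ge1-\alpha-\Gamma^{(m)}-\delta_m.
\]
Moreover, if $\Leb(C(x))<\infty$ for all $x$ and $\Gamma^{(m)}(C)<1$, then
\[
\PP\{\Ch\subseteq C\}\le\frac{\alpha}{1-\Gamma^{(m)}(C)}+\delta_m.
\]
\end{theorem}

Thus, when $K\gg n^{1+1/m}$, no valid algorithm can stay inside such a set $C$ with probability tending to one if $\Gamma^{(m)}(C)<1-\alpha$. This is so even though the assignment probabilities are known.

\subsection{The regime where inference is possible}\label{sec:possible}

We now construct a matching algorithm. Fix a countable algebra $\A_X$ generating the Borel sets of $\mathcal X$. Fix also a countable algebra $\A$ generating the Borel sets of $\W$, which contains $A\times\R$ for $A\in\A_X$ and $C_t$ for rational $t$. Enumerate as $e_1,e_2,\ldots$ the following events concerning the subjects at one level.
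\begin{itemize}
\item For $A_1,\ldots,A_k\in\A$: for each $i\le k$, the $i$th subject responds and has $W\in A_i$. This event has order $k$, and its probability is $\mu_e(F,\Pi)=\E\prod_{i\le k}q(A_i)$.
\item For $A\in\A_X$: the first subject has $X\in A$. This event has order one, and $\mu_e(F,\Pi)=F_X(A)$.
\end{itemize}
Given a finite $m$, put $J=J_m$, and let $\hat\mu_e$ be the frequency of $e$ among the levels with $n_z\ge m$. Let $\mathcal S$ be the set of populations $(F',\Pi')$ with
\begin{equation}\label{eq:conf}
|\mu_e(F',\Pi')-\hat\mu_e|\le\sqrt{\log(2J)/J}\quad\text{for all }e\in\{e_1,\ldots,e_J\}\text{ of order at most }m.
\end{equation}
The prediction set is $\Ch=C_{\hat t}$, where $\hat t=\infty$ if $J\le1/\alpha$, and otherwise
\begin{equation}\label{eq:moment}
\hat t=\inf\{t\in\mathbb Q:\ F'(C_t)\ge1-\alpha+1/J\ \text{ for all }(F',\Pi')\in\mathcal S\}.
\end{equation}

\begin{theorem}\label{thm:possible}
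Under Assumption~\ref{asm:iv}, procedure \eqref{eq:moment} has coverage at least $1-\alpha$ conditionally on $Z_1,\ldots,Z_n$. If $n,K\to\infty$ and $n^m/K^{m-1}\to\infty$, then for every population,
\[
\PP\{\Ch\subseteq C_t\}\to1\quad\text{for every rational $t$ with }\Gamma^{(m)}(C_t)>1-\alpha.
\]
If $K\to\infty$ and $K\le n^{1+o(1)}$, the same holds with $\Gamma^{(\infty)}$ when the procedure is run with $m=m_n\to\infty$ sufficiently slowly. The sequence $m_n$ does not depend on the population.
\end{theorem}

Any measurable set can be written as $C_0$ for some score. Theorems~\ref{thm:impos} and~\ref{thm:possible} therefore determine which sets can be reached, as well as whether a bounded one can.

\subsection{A complete characterization}\label{sec:char}

Take $s(x,y)=|y|$, and combine the two theorems with Proposition~\ref{prop:basic}(iii).

\begin{corollary}\label{cor:char}
Fix a population, let $n,K\to\infty$, and put
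\[
\Gamma^*=\begin{cases}
\PP\{R=1\},&K\gg n^2,\\
\Gamma^{(m)},&n^{1+1/m}\ll K\ll n^{1+1/(m-1)},\quad m=2,3,\ldots,\\
\Gamma^{(\infty)}=\lim_K\Gamma_P,&K\le n^{1+o(1)}.
\end{cases}
\]
If $\Gamma^*>1-\alpha$, there are valid algorithms whose width is bounded in probability. If $\Gamma^*<1-\alpha$, all valid algorithms have $\liminf p_\infty\ge1-\alpha-\Gamma^*>0$.
\end{corollary}

For finite $m$, the proofs use the design only through the facts that $J_m\to\infty$ and $\PP\{J_{m+1}>0\}\to0$. Hence $\Gamma^{(m)}$ is also the sharp threshold when each of a growing number of interviewers has exactly $m$ subjects.

Every step in this characterization can occur. Let $q=\theta F$ with $\theta$ uniform on $[0,1]$, so that $\Gamma^{(\infty)}=1$. Then $\Gamma^{(m)}$ is the least $p$ such that some distribution on $[0,p]$ shares its first $m$ moments with $\theta$. Indeed, $q'(\W)$ has such a distribution with $p=G(\W)$, and conversely such a distribution shows that $pF\in\G_m$. This least $p$ is the largest node of the Gauss rule on $[0,1]$ that is exact to degree $m$ when $m$ is odd, and of the corresponding Radau rule with a node at zero when $m$ is even \citep{ks}. It increases strictly with $m$:
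\begin{center}
\begin{tabular}{lccccccccc}
\toprule
$m$&1&2&3&4&5&6&7&8&9\\
\midrule
$\Gamma^{(m)}$&.500&.667&.789&.845&.887&.911&.931&.943&.953\\
\bottomrule
\end{tabular}
\end{center}
In this population, informative $90\%$ prediction is possible when $K\ll n^{6/5}$ and impossible when $K\gg n^{6/5}$. For $95\%$ prediction, the critical exponent is $9/8$.

\begin{remark}
A common practice is to build an instrument from the other subjects of the same interviewer \citep{aik}. This does not reach $\Gamma^{(m)}$. In the example, the response probability given the data of $m-1$ other subjects is at most $m/(m+1)$. Selecting subjects on that basis needs $m=10$ to exceed $90\%$ and $m=20$ to exceed $95\%$, whereas the table shows that $6$ and $9$ suffice.
\end{remark}

\subsection{When three subjects per level suffice}

In the preceding example, all interviewers recruit the same mix of respondents. More can be learned when the mix varies with the interviewer. Call a population \emph{complete} if the constants and the variables $q(A)$, for measurable $A$, span a dense subspace of $L^2(\Pi)$.

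\begin{theorem}\label{thm:three}
\begin{enumerate}
\item[(i)] If the population is complete, then $\Gamma^{(3)}(C)=\Gamma^{(\infty)}(C)$ for every $C$.
\item[(ii)] Suppose a level with effect $\theta$ has response probability $r_\theta(w)=\expit(\theta+h(w))$, where $\expit(u)=1/(1+e^{-u})$ and the support of $h(W)$ has an accumulation point in $\R$. Then the population is complete, whatever the distribution of $\theta$.
\item[(iii)] If in (ii) $\theta$ is uniform on a bounded interval, then $\Gamma^{(2)}<\Gamma^{(3)}$.
\end{enumerate}
\end{theorem}

In case (iii), for coverage levels strictly between $\Gamma^{(2)}$ and the oracle index, informative inference is possible when $K\ll n^{3/2}$ and impossible when $K\gg n^{3/2}$. With Gaussian interviewer effects in (ii), $\Gamma^{(3)}=1$, so three subjects per interviewer give informative inference at every coverage level.

\section{Methodology}\label{sec:method}

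Procedure \eqref{eq:moment} optimizes over a large space and comes with no rate. We now give a procedure built from one-dimensional convex problems and show that it is minimax optimal. In this section the levels are fixed and arbitrary.

Fix a partition $\mathcal B$ of $\W$ into $D$ nonempty measurable cells. Like the score, it may be learned from separate data. Its purpose is to let different levels reveal different parts of the outcome distribution.

\subsection{Mixture-based inference}

For a set $A$ and a level with $n_z\ge m$, let $N_{z,m}(A)$ be the number of its first $m$ subjects who respond and have $W\in A$. Given the assignments, these counts are independent $\Bin(m,q_z(A))$ variables, and $q_z(A)\le F(A)$. We can therefore reject the hypothesis $F(A)\le p$ when no binomial mixture supported on $[0,p]$ fits the counts. Define
\[
\widehat H_{m,A}(j)=\frac1{J_m}\sum_{z:\,n_z\ge m}\mathbf 1\{N_{z,m}(A)\le j\},\qquad
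H_{m,\nu}(j)=\int\PP\{\Bin(m,\theta)\le j\}\,\mathrm d\nu(\theta).
\]
The procedure has three steps.
\begin{enumerate}
\item For each $m\ge1$ with $J_m\ge1$, put $\eta_m=8\sqrt{\log n/J_m}$ and
\[
\hat p_m(A)=\min\{p\in[0,1]:\ \|\widehat H_{m,A}-H_{m,\nu}\|_\infty\le\eta_m\text{ for some distribution $\nu$ on }[0,p]\}.
\]
Set $\hat p_m(A)=0$ if no $p$ is feasible or $J_m=0$.
\item To detect isolated effective levels, put $\lambda=\log(n^3D)$ and
\[
\hat p_0(A)=\max_{z:\,n_z\ge1}\frac1{n_z}\Big(\sqrt{N_{z,n_z}(A)}-\sqrt\lambda\Big)_+^2.
\]
\item Return $\Ch=C_{\hat t}$, where
\begin{equation}\label{eq:mixture}
\hat t=\inf\Big\{t:\widehat F(C_t)>1-\alpha+\frac1n\Big\},\qquad
\widehat F(C)=\sum_{B\in\mathcal B}\max_{0\le m\le n}\hat p_m(B\cap C).
\end{equation}
\end{enumerate}
For given $p$, the constraint in the first step is linear in the first $m$ moments of $\nu$, so it can be checked by a semidefinite program. Only the observed scores need to be tried as thresholds.

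\begin{theorem}\label{thm:coverage}
Under Assumption~\ref{asm:iv}, for every $n>1/\alpha$, procedure \eqref{eq:mixture} has coverage at least $1-\alpha$ conditionally on $Z_1,\ldots,Z_n$.
\end{theorem}

\subsection{The optimal margin}

A large index due to one exceptional interviewer is harder to detect than a large index due to many. The next definition records this distinction without restricting $P$.

\begin{definition}[Trimmed index]
For $\tau\in[1/K,1/2]$, let $q_{[\tau]}(A)$ be the $\lceil\tau K\rceil$th largest of $q_1(A),\ldots,q_K(A)$. Define
\[
\Gamma_{P,\tau}(C)=\sum_{B\in\mathcal B}q_{[\tau]}(B\cap C),\qquad\Gamma_{P,\tau}=\Gamma_{P,\tau}(\W).
\]
\end{definition}

For $\tau=1/K$, this is the mass retained by the best policy of \citet{ldt} that is constant on cells. It equals $\Gamma_P$ when an optimal policy has that form.

In the next three statements, fix $\alpha\in(0,1)$ and $a\in(0,1]$. The positive constants $c_1,c_2,n_0$ depend only on $\alpha$ and $a$. We assume
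\[
n\ge n_0,\qquad K\ge n^a,\qquad KD\le n^2,\qquad 1/K\le\tau\le1/2,
\]
and $\eps$ is given by \eqref{eq:rate}.

\begin{theorem}\label{thm:upper}
For every $P\in\mathcal P_K$ and every $t\in\R$ with $\Gamma_{P,\tau}(C_t)\ge1-\alpha+c_2\eps$, procedure \eqref{eq:mixture} satisfies $\PP\{\Ch\subseteq C_t\}\ge1-1/n$.
\end{theorem}

So the procedure is at least as short as an oracle that uses the trimmed index at a coverage level higher by $c_2\eps$. With a smaller constant in the margin, even finite width cannot be guaranteed.

\begin{theorem}\label{thm:lower}
For every partition into $D$ cells and every valid algorithm, there is $P\in\mathcal P_K$ with
\[
\Gamma_{P,\tau}>1-\alpha+c_1\min(1,\eps)\qquad\text{and}\qquad p_\infty\ge c_1\min(1,\eps)>1/n.
\]
\end{theorem}

\begin{corollary}\label{cor:minimax}
Let $\Delta^*$ be the infimum of all $\Delta\ge0$ for which some valid algorithm has $p_\infty\le1/n$ at every $P\in\mathcal P_K$ with $\Gamma_{P,\tau}>1-\alpha+\Delta$. Then $\Delta^*\asymp\min(1,\eps)$.
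\end{corollary}

For the upper bound in the corollary, use $s(x,y)=|y|$, the convergence $\Gamma_{P,\tau}(C_t)\to\Gamma_{P,\tau}$, and the trivial bound $\Delta^*\le\alpha$.

\subsection{Remarks on the rate}

Some special cases are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Effective levels&Size of the problem&Order of $\Delta^*$\\
\midrule
one ($\tau=1/K$)&any&$\min\{1,\sqrt{KD\log n/n}\}$\\
a fixed fraction&$KD\le n/\log n$&$\sqrt{KD/(n\log^3n)}$\\
a fixed fraction&$KD\asymp n$&$(\log\log n/\log n)^2$\\
a fixed fraction&$KD=n^{1+1/m}$, $n$ large&$1/m^2$\\
\bottomrule
\end{tabular}
\end{center}
In the second row with $D=1$, the margin is smaller than the standard error $\sqrt{K/n}$ of a single interviewer's response rate. In the third, it vanishes although the average number of subjects per level and cell stays bounded. The last row agrees with Proposition~\ref{prop:basic}(iv). When $K\ge n$, increasing $D$ from one to any fixed power of $\log n$ changes the margin only by a constant factor.

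\section{Discussion}

We have characterized informative prediction with a many-level instrument in terms of the indices $\Gamma^{(m)}$, and found the optimal finite-sample margin. The results apply to a potential outcome by letting $R$ indicate the corresponding treatment. The statistic $\widehat F(C)$ is also a lower confidence bound for $F(C)$, so it can be used for IV bounds on a prevalence or a distribution function.

Several questions remain. We have not treated the boundary cases $K\asymp n^{1+1/m}$ and $\Gamma^{(m)}=1-\alpha$. The constants in \eqref{eq:mixture} were chosen for ease of proof, and we have not evaluated the procedure on data; at moderate $K$ it would need a tighter band. We do not know an efficient way to compute $\Gamma^{(m)}$ in general. Finally, interviewers are often assigned within many small areas whose outcome distributions differ, and Assumption~\ref{asm:iv} does not cover that design.

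\appendix

\section{Additional details}

We use two standard facts. First, if $N\sim\Bin(m,\theta)$, then
\begin{equation}\label{eq:sqrt}
\PP\{\sqrt N\ge\sqrt{m\theta}+\sqrt\lambda\}\le e^{-\lambda},\qquad
\PP\{\sqrt N\le\sqrt{m\theta}-\sqrt\lambda\}\le e^{-\lambda}.
\end{equation}
This follows from Chernoff's bound, because the Kullback--Leibler divergence between Bernoulli distributions with means $u$ and $\theta$ is at least $(\sqrt u-\sqrt\theta)^2$. Second, the indicators $\mathbf 1\{n_z\ge m\}$ are negatively associated. A sum $S$ of any fixed collection of them therefore obeys the usual Chernoff bounds \citep{dr}:
\begin{equation}\label{eq:na}
\PP\{S\le\E S/2\}\le e^{-\E S/8},\qquad\PP\{S\ge2\E S\}\le e^{-\E S/8}.
\end{equation}

\subsection{Lemmas on envelopes}

At level $z$, an observation has distribution $q_z$ on $\{R=1\}$ and $F_X-(q_z)_X$ on $\{R=0\}$. Hence the data distribution depends only on $(F_X,q_1,\ldots,q_K)$, and the distribution of one observation at level $z$ is affine in $q_z$. The first lemma is a quantitative form of the impossibility argument of \citet{ldt}.

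\begin{lemma}\label{lem:envelope}
Suppose $G_X\le F_X$ and $q_z\le G$ for all $z$. Under the data distribution determined by $(F_X,q_1,\ldots,q_K)$, every valid algorithm has $p_\infty\ge1-\alpha-G(\W)$. If $\Leb(C(x))<\infty$ for all $x$, then also $(1-G(C))\,\PP\{\Ch\subseteq C\}\le\alpha$.
\end{lemma}

\begin{proof}
The probability measure $F^M=G+(F_X-G_X)\otimes\mathrm{Unif}[-M,M]$ dominates every $q_z$ and has marginal $F_X$. It thus defines a member of $\mathcal P_K$ with the given data distribution, and validity gives $\E F^M(\Ch)\ge1-\alpha$. For every measurable $A$,
\[
F^M(A)\le G(A)+\int\min\{1,\Leb(A(x))/(2M)\}\,\mathrm dF_X(x).
\]
Take $A=\Ch$ and let $M\to\infty$ to get the first claim. For the second, note that $\alpha\ge(1-F^M(C))\,\PP\{\Ch\subseteq C\}$ and $F^M(C)\to G(C)$.
\end{proof}

The next lemma lets us pass to limits without any tightness assumption. The algebras are those of Section~\ref{sec:possible}.

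\begin{lemma}\label{lem:compact}
Let $m\le\infty$. Let $G_i$ be measures on $\W$ of mass at most one, and let $q^i\le G_i$ be random measures. Suppose that $\limsup_iG_i(A\times\R)\le F_X(A)$ for all $A\in\A_X$, and that
\[
\E\prod_{j\le k}q^i(A_j)\to\E\prod_{j\le k}q(A_j)\quad\text{for all finite $k\le m$ and }A_1,\ldots,A_k\in\A.
\]
Then some $G\in\G_m$ satisfies $G(A)\le\limsup_iG_i(A)$ for all $A\in\A$.
\end{lemma}

\begin{proof}
The map $w\mapsto(\mathbf 1_A(w))_{A\in\A}$ is a Borel injection of $\W$ into the compact metrizable space $\Omega=\{0,1\}^{\A}$. By the Lusin--Souslin theorem, it identifies $\W$ with a Borel subset of $\Omega$. The clopen sets $U\subseteq\Omega$ form a countable generating algebra, and their traces on $\W$ are exactly the members of $\A$.

The measures on $\Omega$ of mass at most one form a compact metrizable space under weak convergence, on which each map $\nu\mapsto\nu(U)$ is continuous. Along a subsequence, therefore, $G_i\to\bar G$ weakly and $q^i\to\bar q$ in distribution. Testing on clopen sets and applying the monotone class theorem gives $\bar q\le\bar G$ almost surely and $\E\bar q^{\otimes k}=\E q^{\otimes k}$ for all finite $k\le m$.

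The case $k=1$ shows that $\bar q(\Omega\setminus\W)=0$ almost surely. So the restriction $G$ of $\bar G$ to $\W$ still dominates $\bar q$. For $A=U\cap\W$ we have $G(A)\le\bar G(U)\le\limsup_iG_i(A)$. In particular $G_X\le F_X$ on $\A_X$, and hence on all Borel sets. Thus $G\in\G_m$.
\end{proof}

\subsection{Lemmas for mixture-based inference}

Let $Q_L(v)=T_L(2v-1)$, where $T_L$ is the Chebyshev polynomial of degree $L\ge1$. Then $|Q_L|\le1$ on $[0,1]$, and $Q_L(\cosh^2u)=\cosh(2Lu)$. All roots of $Q_L$ are positive, so its coefficients alternate in sign, and their absolute values sum to $|Q_L(-1)|=T_L(3)\le6^L$. The following extremal properties are classical, and we include the short proof.

\begin{lemma}\label{lem:cheb}
Let $\tau\in(0,1)$.
\begin{enumerate}
\item[(a)] If a bounded random variable $v\ge0$ has $\E Q_L(v)\le2$ and $\PP\{v\ge v_0\}\ge\tau$, then $v_0\le\exp\{\log^2(6/\tau)/(4L^2)\}$.
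\item[(b)] Let $v^*=1+\min\{1,\log^2(1/\tau)/(4L^2)\}$. There are distributions $\mu_0$ on $[0,1]$ and $\mu_1$ on $[0,1]\cup\{v^*\}$ that share their first $L$ moments and have $\mu_1\{v^*\}\ge\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $v_0=\cosh^2u$ with $u>0$. The polynomial $Q_L+1$ is nonnegative on $[0,\infty)$ and increasing on $[1,\infty)$. Hence $\tau\cosh(2Lu)\le3$, which gives $u\le\log(6/\tau)/(2L)$. Now use $\cosh^2u\le e^{u^2}$.

(b) The nodes $v_i=\cos^2(i\pi/(2L))$, $0\le i\le L$, are decreasing and have $Q_L(v_i)=(-1)^i$. Lagrange interpolation gives numbers $b_i$, of sign $(-1)^i$, such that $f(v^*)=\sum_ib_if(v_i)$ for all polynomials $f$ of degree at most $L$. In particular $\sum_ib_i=1$ and $\sum_i|b_i|=Q_L(v^*)$. Write $v^*=\cosh^2u$ with $u>0$. The measures
\[
\sum_{i\text{ even}}b_i\delta_{v_i}\qquad\text{and}\qquad\delta_{v^*}+\sum_{i\text{ odd}}|b_i|\delta_{v_i}
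\]
have equal moments up to order $L$ and common mass $(1+Q_L(v^*))/2\le e^{2Lu}$. Since $u\le\sinh u\le\log(1/\tau)/(2L)$, this mass is at most $1/\tau$. Normalizing gives $\mu_0$ and $\mu_1$.
\end{proof}

The main step in the upper bound is the next lemma. It covers small and large caseloads together, and it places no upper bound on the support of the true mixing distribution.

\begin{lemma}\label{lem:mixture}
Let $D,L,\ell$ be positive integers, let $k=4L\ell\le m$, and let $V\ge(1+2kD/m)^k$. Let $\nu$ be a distribution on $[0,1]$ with $\nu[\theta_0,1]\ge\tau$, and let $\nu'$ be a distribution on $[0,p]\subseteq[0,1]$. Suppose $\|H_{m,\nu}-H_{m,\nu'}\|_\infty\le\eta$, where $\eta>0$ satisfies
\[
24V\eta\le\tau\qquad\text{and}\qquad8\cdot6^LV\eta^{1/4}\le1.
\]
Then
\[
p\ge\theta_0-\Big(\theta_0+\frac1D\Big)\frac{\log^2(12/\tau)}{4\ell L^2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: monotone estimators of moments.} Put $u=u(\theta)=(\theta+1/D)/(p+1/D)$, so that $u\le1$ under $\nu'$. Let $I_1,\ldots,I_m$ be independent Bernoulli$(\theta)$ variables with sum $N$, and put $\xi_i=(I_i+1/D)/(p+1/D)$. For $j\le k$, let $U_j$ be the average of $\prod_{i\in S}\xi_i$ over all $j$-element subsets $S\subseteq[m]$. It is a nonnegative, nondecreasing function of $N$, with mean $u^j$.

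Since $\xi_i\le2D$, we have $\E\xi_i^2\le2Du$. Let $O$ be the size of the intersection of two independent uniform $j$-element subsets. Then $\E\binom Oi\le\binom ji(j/m)^i$, and so
\begin{equation}\label{eq:second}
\E_\theta U_j^2\le\max(1,u)^{2j}\,\E(2D)^O\le\max(1,u)^{2j}(1+2jD/m)^j\le V\max(1,u)^{2j}.
\end{equation}

\emph{Step 2: removing large values.} Let $\omega=\nu\{u^k>1/\eta\}$. For $\theta$ in this set, \eqref{eq:second} and the Paley--Zygmund inequality give $\PP_\theta\{U_k>1/(2\eta)\}\ge1/(4V)$. Under the mixture $\nu'$, Markov's inequality bounds the probability of the same event by $2\eta$. The event is an upper tail of $N$, so its probabilities under the two mixtures differ by at most $\eta$. Thus $\omega\le12V\eta\le\tau/2$.

Let $\tilde\nu$ be $\nu$ conditioned on $u^k\le1/\eta$. Then $\tilde\nu[\theta_0,1]\ge\tau/2$, and $\|H_{m,\tilde\nu}-H_{m,\nu'}\|_\infty\le\eta+\omega\le13V\eta$.

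\emph{Step 3: comparing moments.} For $j\le k/4$, \eqref{eq:second} gives $\E U_j^2\le V\eta^{-1/2}$ under both $\tilde\nu$ and $\nu'$. Integrating the difference between the two tail probabilities of $U_j$,
\[
\Big|\int u^j\,\mathrm d\tilde\nu-\int u^j\,\mathrm d\nu'\Big|
\le\int_0^\infty\min\{13V\eta,\ V\eta^{-1/2}x^{-2}\}\,\mathrm dx
=2\sqrt{13}\,V\eta^{1/4}\le6^{-L}.
\]
The polynomial $Q_L(u^\ell)$ has degree $k/4$ in $u$, and the absolute values of its coefficients sum to at most $6^L$. Therefore $\int Q_L(u^\ell)\,\mathrm d\tilde\nu\le\int Q_L(u^\ell)\,\mathrm d\nu'+1\le2$. Lemma~\ref{lem:cheb}(a) now gives $u(\theta_0)\le\exp\{\log^2(12/\tau)/(4\ell L^2)\}$, and the claim follows from $e^{-x}\ge1-x$.
\end{proof}

\section{Proofs of theorems}

\subsection{Proof of Proposition~\ref{prop:basic}}

(i) Every $G\in\G_1$ dominates $\E q$. Taking $q'=\E q$ shows that $\E q\in\G_1$, so $\Gamma^{(1)}=\E q(\W)=\PP\{R=1\}$. The sets $\G_m$ decrease in $m$, which gives monotonicity. Choose $G_m\in\G_m$ with $G_m(\W)\le\Gamma^{(m)}+1/m$. Lemma~\ref{lem:compact}, applied with order $\infty$, gives $G\in\G_\infty$ with $G(\W)\le\lim_m\Gamma^{(m)}$.

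(ii) The mixed moments of the bounded variables $q(A)$, $A\in\A$, determine $\Pi$. Hence $G\in\G_\infty$ if and only if $G_X\le F_X$ and $q\le G$ almost surely. Let $r^*(w)$ be the essential supremum of $r(q,w)$ under $\Pi$, and let $G^*=r^*F$. By Fubini's theorem, $q\le G^*$ almost surely, so $G^*\in\G_\infty$. Also by Fubini's theorem, almost surely $\max_{z\le K}r(q_z,w)$ increases to $r^*(w)$ for $F$-almost every $w$. Any $G\in\G_\infty$ almost surely dominates all $q_z$, and therefore dominates $G^*$. It follows that $\Gamma^{(\infty)}=G^*(\W)=\lim_K\Gamma_P$.

(iii) Let $g=\lim_{t\to\infty}\Gamma^{(m)}(C_t)$, so that $g\le\Gamma^{(m)}$. Choose $G_i\in\G_m$ with $G_i(C_i)\le g+1/i$. Lemma~\ref{lem:compact} gives $G\in\G_m$ with $G(C_j)\le g$ for every integer $j$. Hence $G(\W)\le g$.

(iv) Let $G\in\G_m$. Whenever $G(B)>0$, moment matching gives
\begin{equation}\label{eq:cell}
\E Q_m\big(q(B)/G(B)\big)=\E Q_m\big(q'(B)/G(B)\big)\le1.
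\end{equation}
Take refining finite partitions that generate the Borel sets, and let $B_j(w)$ be the cell containing $w$. By martingale convergence and Fubini's theorem, the following hold for $F$-almost every $w$. The ratio $G(B_j(w))/F(B_j(w))$ converges to the density $g(w)$ of the absolutely continuous part of $G$. For $\Pi$-almost every $q$, the ratio $q(B_j(w))/F(B_j(w))$ converges to $r(q,w)$.

If $g(w)=0$, then $r_{[\tau]}(w)=0$, because $\E q\le G$. Otherwise, bounded convergence in \eqref{eq:cell} gives $\E Q_m(r(q,w)/g(w))\le1$. Lemma~\ref{lem:cheb}(a) then yields $r_{[\tau]}(w)\le g(w)\exp\{\log^2(6/\tau)/(4m^2)\}$. Integrate, and use $\int g\,\mathrm dF\le G(\W)$. \qed

\subsection{Proof of Theorem~\ref{thm:impos}}

Fix $G\in\G_m$ and a random measure $q'$ as in Definition~\ref{def:order}. Consider a second experiment with the same $F_X$, in which the levels are independent copies of $q'$.

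The distribution of one observation is affine in the respondent measure of its level. Hence, after averaging over that measure, the joint distribution of any $k\le m$ observations at one level is the same in both experiments. Different levels are independent given $Z_1,\ldots,Z_n$. So the two data distributions agree on the event $\{J_{m+1}=0\}$. For finite $m$,
\[
\PP\{J_{m+1}>0\}\le K\binom n{m+1}K^{-(m+1)}\le\delta_m,
\]
and for $m=\infty$ they agree everywhere. Their total variation distance is thus at most $\delta_m$. The test feature has distribution $F_X$ in both experiments.

Lemma~\ref{lem:envelope} applies to almost every realization of the levels in the second experiment. Averaging, and returning to the first experiment, gives $p_\infty\ge1-\alpha-G(\W)-\delta_m$. When $G(C)<1$, it also gives $\PP\{\Ch\subseteq C\}\le\alpha/(1-G(C))+\delta_m$. Optimize over $G\in\G_m$. \qed

\subsection{Proof of Theorem~\ref{thm:possible}}

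\emph{Coverage.} Fix $P$ and condition on the assignments. We may assume $J>1/\alpha$. Let $\Pi_J$ be the empirical distribution of $q_z$ over the $J$ levels used. Each $\hat\mu_e$ is an average of $J$ independent indicators and has mean $\mu_e(F,\Pi_J)$. By Hoeffding's inequality, $(F,\Pi_J)$ violates \eqref{eq:conf} with probability at most $2J(2J)^{-2}\le1/J$. When $(F,\Pi_J)\in\mathcal S$, right continuity of $t\mapsto F(C_t)$ gives $F(C_{\hat t})\ge1-\alpha+1/J$. The miscoverage is therefore at most $1/J+(\alpha-1/J)=\alpha$.

\emph{Growth of $J_m$.} If $K\ge n\ge\max(m,2)$, then
\[
\PP\{n_z\ge m\}\ge\binom nmK^{-m}(1-1/K)^n\ge\tfrac14\big(n/(mK)\big)^m.
\]
The left side increases when $K$ decreases. So for all $K$ we have $\E J_m\ge\frac14m^{-m}\min(K,n^m/K^{m-1})$. Under the stated conditions, \eqref{eq:na} gives $J_m\to\infty$ in probability. If $K\to\infty$ and $K\le n^{1+o(1)}$, this holds for every fixed $m$. We can then choose $m_n\to\infty$ such that $J_{m_n}\to\infty$ in probability.

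\emph{Width.} Now draw the levels from $(F,\Pi)$. Given the assignments, each $\hat\mu_e$ is an average of $J$ independent indicators with mean $\mu_e(F,\Pi)$. With conditional probability at least $1-1/J$, therefore, every member of $\mathcal S$ satisfies
\begin{equation}\label{eq:near}
|\mu_e(F',\Pi')-\mu_e(F,\Pi)|\le2\sqrt{\log(2J)/J}\quad\text{for all $e$ appearing in \eqref{eq:conf}}.
\end{equation}
Fix a rational $t$ with $\Gamma^{(m)}(C_t)>1-\alpha$. We claim that for all large $J$, \eqref{eq:near} implies $F'(C_t)\ge1-\alpha+1/J$. Otherwise there are $J_i\to\infty$ and populations $(F_i,\Pi_i)$ that satisfy \eqref{eq:near} with $J=J_i$ and have $F_i(C_t)<1-\alpha+1/J_i$. Lemma~\ref{lem:compact} with $G_i=F_i$ gives $G\in\G_m$ with $G(C_t)\le1-\alpha$, a contradiction. Hence $\hat t\le t$ with probability tending to one.

If instead $\Gamma^{(\infty)}(C_t)>1-\alpha$, the same argument proves the claim whenever both $J$ and $m$ are large. A sequence of counterexamples would have both tending to infinity, and Lemma~\ref{lem:compact} would apply with order $\infty$. \qed

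\subsection{Proof of Theorem~\ref{thm:three}}

(i) Let $G\in\G_3$ and $A\in\A$. If $g(q)$ is a finite linear combination of $1$ and variables $q(A_j)$, then $g(q)^2(G(A)-q(A))$ is a polynomial of degree at most three in $q$. Hence
\[
\E\big[g(q)^2(G(A)-q(A))\big]=\E\big[g(q')^2(G(A)-q'(A))\big]\ge0.
\]
The left side is continuous in $g\in L^2(\Pi)$, so by completeness it is nonnegative for all such $g$. Taking $g=\mathbf 1\{q(A)>G(A)\}$ shows that $q(A)\le G(A)$ almost surely. Since $\A$ is a countable generating algebra, $q\le G$ almost surely. Thus $\G_3=\G_\infty$.

(ii) Let $g(\theta)$ be square integrable and orthogonal to every $q(A)=\int_Ar_\theta\,\mathrm dF$. Put $\psi(u)=\E[g(\theta)\expit(\theta+u)]$. Then $\psi(h(W))=0$ almost surely, and by continuity $\psi$ vanishes on the support of $h(W)$. The function $\psi$ is analytic on the strip $|\operatorname{Im}u|<\pi/2$, where $|\expit|\le1$. Its zeros have an accumulation point, so $\psi\equiv0$.

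Up to reflection, $\psi'$ is the convolution of the logistic density with the finite signed measure $\E[g(\theta)\mathbf 1\{\theta\in\cdot\}]$. The Fourier transform $\pi x/\sinh(\pi x)$ of the logistic density has no real zeros. The signed measure is therefore zero, and $g=0$ almost surely.

(iii) We construct a population with the same first two moments and a smaller envelope. Let $\theta$ be uniform on $[\theta_-,\theta_+]$. Split this interval into consecutive quarters $I_1,\ldots,I_4$ of length $l$, and put $d(w)=r_{\theta_+}(w)-r_{\theta_-}(w)>0$. Both $\log r_\theta(w)$ and $\log\partial_\theta r_\theta(w)$ are $1$-Lipschitz in $\theta$. So there is $c\in(0,1)$, depending only on $l$, such that for all $w$,
\[
r_{\theta_-}\ge cd,\qquad r_{\theta+l}-r_\theta\ge cd\quad\text{for }\theta\in[\theta_-,\theta_+-l].
\]
The functions $u=\sqrt2(\mathbf 1_{I_4}-\mathbf 1_{I_3})$ and $v=\sqrt2(\mathbf 1_{I_2}-\mathbf 1_{I_1})$ of $\theta$ are orthonormal and have mean zero. The coefficients $b_u(w)=\E[u(\theta)r_\theta(w)]$ and $b_v(w)=\E[v(\theta)r_\theta(w)]$ both lie between $\sqrt2\,cd(w)/4$ and $\sqrt2\,d(w)/4$.

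For each $w$, apply to the function $\theta\mapsto r_\theta(w)$ the rotation by the angle $\phi=c/2$ in the plane spanned by $u$ and $v$:
\[
r'_\theta=r_\theta+\{b_u(\cos\phi-1)-b_v\sin\phi\}u(\theta)+\{b_u\sin\phi+b_v(\cos\phi-1)\}v(\theta).
\]
This rotation fixes constants and preserves inner products. Hence $\E r'_\theta(w)=\E r_\theta(w)$ and $\E[r'_\theta(w)r'_\theta(w')]=\E[r_\theta(w)r_\theta(w')]$ for all $w,w'$.

As $u$ and $v$ have disjoint supports, $|r'_\theta-r_\theta|\le\phi d=cd/2$. This gives $r'_\theta\ge0$ for all $\theta$, and $r'_\theta\le r_{\theta_+}-cd/2$ for $\theta\notin I_4$. For $\theta\in I_4$, we have $r'_\theta\le r_{\theta_+}-\sqrt2\,b_v\sin\phi\le r_{\theta_+}-(cd/2)\sin\phi$. Therefore $q'=r'_\theta F$ shows that $\{r_{\theta_+}-(cd/2)\sin\phi\}F$ belongs to $\G_2$. Its mass is strictly less than $\int r_{\theta_+}\,\mathrm dF=\Gamma^{(\infty)}=\Gamma^{(3)}$. \qed

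\subsection{Proof of Theorem~\ref{thm:coverage}}

Condition on the assignments, and note that $n\ge2$. Let $\nu_{m,A}$ be the empirical distribution of $q_z(A)$ over the levels with $n_z\ge m$. It is supported on $[0,F(A)]$, and $\E\widehat H_{m,A}=H_{m,\nu_{m,A}}$. Let $\mathcal E$ be the event
\begin{equation}\label{eq:band}
\|\widehat H_{m,A}-H_{m,\nu_{m,A}}\|_\infty\le\eta_m\quad\text{for all $m$ with $J_m\ge1$ and all }A=B\cap C_t,\ B\in\mathcal B,\ t\in\R.
\end{equation}

Fix $m$. The sets $B\cap C_t$ select at most $n+1$ different subsets of the respondents, because a nonempty such subset is determined by any of its members with the largest score. Thus the vector $(\mathbf 1\{N_{z,m}(B\cap C_t)\le j\})_z$ takes at most $(n+1)^2$ values as $B,t,j$ vary. Symmetrization over the independent levels and the maximal inequality for finitely many Rademacher sums bound the expected supremum in \eqref{eq:band} by $2\sqrt{2\log(2(n+1)^2)/J_m}$, which is at most $6\sqrt{\log n/J_m}$. By the bounded differences inequality, the supremum exceeds $\eta_m$ with probability at most $n^{-8}$. A union bound over $m$ gives $\PP(\mathcal E^c)\le n^{-2}$.

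Let $t^*=\inf\{t:F(C_t)\ge1-\alpha+1/n\}$ and $C^-=\{s<t^*\}$. Then $F(C^-)\le1-\alpha+1/n\le F(C_{t^*})$. By \eqref{eq:sqrt}, we have $\hat p_0(B\cap C^-)\le F(B\cap C^-)$ for all $B$, except with probability $nDe^{-\lambda}=n^{-2}$.

Suppose this event and $\mathcal E$ both occur, and let $t<t^*$. For $m\ge1$, \eqref{eq:band} gives $\hat p_m(B\cap C_t)\le F(B\cap C_t)\le F(B\cap C^-)$. The same final bound holds for $m=0$, because $\hat p_0$ is monotone in its argument. Thus $\widehat F(C_t)\le F(C^-)\le1-\alpha+1/n$, and $\hat t\ge t^*$. The miscoverage is at most $2n^{-2}+\alpha-1/n\le\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $\gamma=a/100$ and $c_2=200/\gamma^2$. Since $\Gamma_{P,\tau}\le1$, the hypothesis implies $\eps\le\gamma^2/200$. Since $K\ge n^a$ and $\tau\le1/2$, we also have $\eps\ge n^{-1/2}$ for large $n$. It therefore suffices to show that, with probability at least $1-1/n$,
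\begin{equation}\label{eq:goal}
\widehat F(C_t)\ge\Gamma_{P,\tau}(C_t)-196\,\eps/\gamma^2.
\end{equation}
Throughout, $n$ is sufficiently large in terms of $a$ and $\alpha$.

\emph{Case 1: $\tau\le n^{-\gamma}$.} The first factor in \eqref{eq:rate} is at least $\gamma^2$. This forces $\rho\le1$ and $\sqrt\rho\le\eps/\gamma^2\le1/200$. In particular $n/K\ge32\log n$, so all $n_z\ge n/(2K)$ except with probability $Ke^{-n/(8K)}\le n^{-3}$.

For each cell $B$, apply \eqref{eq:sqrt} to a level attaining $\theta_B=\max_zq_z(B\cap C_t)$. Except with further probability $De^{-\lambda}=n^{-3}$, for all $B$,
\[
\hat p_0(B\cap C_t)\ge\big(\sqrt{\theta_B}-2\sqrt{2K\lambda/n}\big)_+^2\ge\theta_B-4\sqrt{2\theta_BK\lambda/n}.
\]
We have $\Gamma_{P,\tau}(C_t)\le\sum_B\theta_B\le1$ and $\lambda\le5\log n$. By the Cauchy--Schwarz inequality, the total loss over cells is at most $4\sqrt{10\rho}\le13\eps/\gamma^2$. This proves \eqref{eq:goal}.

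\emph{Case 2: $\tau>n^{-\gamma}$.} We apply Lemma~\ref{lem:mixture}. Put $\bar\rho=\max(1,\rho)$ and
\begin{gather*}
L=\Big\lfloor\frac{\gamma\log n}{\log(e\bar\rho)}\Big\rfloor,\qquad
\ell=\max(1,\lfloor\rho^{-1/2}\rfloor),\qquad k=4L\ell,\\
m=\max\big(k,\lceil n/(2K)\rceil\big),\qquad V=(1+4kKD/n)^k.
\end{gather*}
We have $L\ge1$. For $\rho\le1$ this holds because $n$ is large, and for $\rho>1$ it follows from $\eps\le\gamma^2/200$ and $\tau\le1/2$. Each rounding loses at most a factor of two, so
\begin{equation}\label{eq:loss}
\frac{\log^2(1/\tau)}{\ell L^2}\le\frac{8\eps}{\gamma^2}.
\end{equation}
Also $k\le4\gamma\sqrt n\log n\le n$, $\ 6^L\le n^{2\gamma}$, and $V\ge(1+2kD/m)^k$.

Next we show that $V\le n^{4\gamma}$. Note that $4kKD/n=4k\rho/\log n\le16\gamma\ell\rho\le\ell\rho$. If $\rho\le1$, then $\log V\le4L\ell^2\rho\le4\gamma\log n$. If $\rho>1$, then $\log V\le4L\log(1+\rho)\le4\gamma\log n$.

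We now check that enough levels have $m$ subjects. Let $\pi_m=\PP\{n_z\ge m\}$. If $m\le n/K$, then $\pi_m\ge1/2$, because a binomial median is at least the integer part of the mean. Otherwise $m=k>n/K$, and
\[
\pi_m\ge\binom nkK^{-k}(1-1/K)^n\ge\Big(\frac n{kK}\Big)^ke^{-2n/K}\ge\Big(\frac{e^2kK}n\Big)^{-k}\ge V^{-2},
\]
where the last step uses $e^2x\le(1+4x)^2$. In both cases $\pi_m\ge n^{-8\gamma}$. Hence $K\pi_m\ge n^{92\gamma}$ and $\tau K\pi_m\ge n^{91\gamma}$.

Apply \eqref{eq:na} to the set of all levels and, for each $B$, to the $\lceil\tau K\rceil$ levels with the largest values of $q_z(B\cap C_t)$. Except with probability $(D+2)\exp(-n^{91\gamma}/8)\le n^{-2}$, we obtain
\[
K\pi_m/2\le J_m\le2K\pi_m,\qquad
\nu_{m,B\cap C_t}\big[q_{[\tau]}(B\cap C_t),\,1\big]\ge\tau/4\quad\text{for all }B.
\]
In particular $2\eta_m\le\eta:=n^{-40\gamma}$.

Suppose that \eqref{eq:band} also holds. For $A=B\cap C_t$, the problem defining $\hat p_m(A)$ is then feasible, and its minimum is attained by weak compactness. Let $\nu'$ be a distribution attaining it, and let $\nu=\nu_{m,A}$. Then $\|H_{m,\nu}-H_{m,\nu'}\|_\infty\le\eta$. The conditions of Lemma~\ref{lem:mixture} hold with $\tau/4$ in place of $\tau$, since
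\[
24V\eta\le24n^{-36\gamma}\le\tau/4,\qquad8\cdot6^LV\eta^{1/4}\le8n^{-4\gamma}\le1.
\]
Sum its conclusion over the cells. Using $\sum_B\{q_{[\tau]}(B\cap C_t)+1/D\}\le2$, the bound $\log(48/\tau)\le7\log(1/\tau)$, and \eqref{eq:loss}, we get
\[
\Gamma_{P,\tau}(C_t)-\widehat F(C_t)\le\frac{\log^2(48/\tau)}{2\ell L^2}\le\frac{196\,\eps}{\gamma^2}.
\]
The total failure probability is at most $2n^{-2}$, which proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Two priors.} Put $\bar\rho=\max(1,\rho)$, $\sigma=\min(1,\sqrt\rho)$ and $L=\lceil12\log n/\log(e\bar\rho)\rceil$. Since $KD\le n^2$, we have $\log(e\bar\rho)\le2\log n$, and hence $L\le14\log n/\log(e\bar\rho)$. Take $\mu_0,\mu_1,v^*$ from Lemma~\ref{lem:cheb}(b), with $\sqrt\tau$ in place of $\tau$. Define
\[
\theta(v)=1-\alpha+\frac{\alpha(1-\alpha)\sigma}2\Big(v-\frac{1+v^*}2\Big),\qquad
\Delta=\frac{\alpha(1-\alpha)\sigma(v^*-1)}4.
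\]
For $v\in[0,v^*]$, we have $|\theta(v)-(1-\alpha)|\le\alpha(1-\alpha)\sigma$, so $\theta(v)\in(0,1)$. Moreover, $\theta(v)\le1-\alpha-\Delta$ for $v\le1$, while $\theta(v^*)=1-\alpha+\Delta$.

Recall that $v^*-1=\min\{1,\log^2(1/\tau)/(16L^2)\}$. When $\rho\le1$, the second term attains the minimum, because $\log(1/\tau)\le2\log n$. When $\rho>1$, we have $\sigma=1$. In both cases the bound on $L$ gives $\Delta\ge2c_1\min(1,\eps)$ for a constant $c_1>0$ depending only on $\alpha$. As $\eps\ge n^{-1/2}$, we have $c_1\min(1,\eps)\ge2/n$ for large $n$.

Let $F$ give mass $1/D$ to each cell. Under prior $i\in\{0,1\}$, draw $v_{z,B}$ independently from $\mu_i$ for all $z$ and $B$, and set $r_z(w)=\theta(v_{z,B})$ for $w\in B$. This defines a random member of $\mathcal P_K$.

\emph{The priors are indistinguishable.} Reveal all $(Z_i,W_i)$, including the missing outcomes. This can only increase the total variation distance, and these variables have the same distribution under both priors. Given them, the response indicators form $KD$ independent groups, indexed by $(z,B)$.

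Consider a group of size $N$. Put $\chi(R)=(R-1+\alpha)/\sqrt{\alpha(1-\alpha)}$ and $\beta(v)=(\theta(v)-1+\alpha)/\sqrt{\alpha(1-\alpha)}$, so that $|\beta|\le\sigma$. With respect to independent Bernoulli$(1-\alpha)$ variables, the group has density $\int\prod_{j\le N}\{1+\beta(v)\chi(R_j)\}\,\mathrm d\mu_i(v)$. Products of distinct $\chi(R_j)$ are orthonormal, and $\beta$ has the same first $L$ moments under $\mu_0$ and $\mu_1$. By the Cauchy--Schwarz inequality, the total variation distance for this group is at most
\[
\frac12\Big\{\sum_{j>L}\binom Nj\Big(\int\beta^j\,\mathrm d(\mu_1-\mu_0)\Big)^2\Big\}^{1/2}
\le\Big\{\sum_{j>L}\binom Nj\sigma^{2j}\Big\}^{1/2}.
\]
Here $N\sim\Bin(n,1/(KD))$, so $\E\binom Nj\sigma^{2j}\le\Lambda^j/j!$, where $\Lambda=n\sigma^2/(KD)=\log n/\bar\rho$. Using $\log x\le2\sqrt x/e$, we have
\[
\frac L{e\Lambda}\ge\frac{12\bar\rho}{e\log(e\bar\rho)}\ge\sqrt{e\bar\rho},
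\qquad\text{so that}\qquad
\sum_{j>L}\frac{\Lambda^j}{j!}\le\Big(\frac{e\Lambda}L\Big)^L\le(e\bar\rho)^{-L/2}\le n^{-6}.
\]
Summing over groups and applying Jensen's inequality, the two data distributions are within $KDn^{-3}\le1/n$ in total variation.

\emph{Conclusion.} Under prior $0$, every $q_z$ is dominated by $G=(1-\alpha-\Delta)F$. Lemma~\ref{lem:envelope} gives $p_\infty\ge\Delta$ for every realization. The average of $p_\infty$ under prior $1$ is therefore at least $\Delta-1/n$.

Under prior $1$, for each $B$, the number of levels with $v_{z,B}=v^*$ is binomial with mean at least $\sqrt\tau K\ge\max(\sqrt2\,\tau K,\sqrt K)$. By Chernoff's bound, it is at least $\tau K$ for every $B$, except with probability $De^{-\sqrt K/24}\le1/n$. On this event, $\Gamma_{P,\tau}=1-\alpha+\Delta$. Hence some $P\in\mathcal P_K$ has both $\Gamma_{P,\tau}=1-\alpha+\Delta$ and $p_\infty\ge\Delta-2/n\ge c_1\min(1,\eps)$. \qed

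\end{document}
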